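\documentclass[11pt]{article}
\usepackage[textwidth=16.5cm,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sur}{\mathrm{sur}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Dirac}{Dirac}

\begin{document}
\title{Exact efficiency bounds for learning from large data sets\\
by survey and sequential sampling under low smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how precisely a parameter can be estimated when a summary measure is seen for $N=n^{\nu+o(1)}$ observations but only $n$ of them can be read. The summary measure has a known density on $[0,1]^d$, bounded away from zero and infinity. The rest of an observation takes finitely many values, and its conditional law is H\"older of order $s\le1$, with $s<d/4$. For integrals of smooth functions of this law without critical points, we determine the local minimax variance, constant included, over survey designs with a small pilot and over all sequential designs. Both are step functions of $\nu$ on $1/2+d/(8s)<\nu<d/(4s)$. The lower bounds hold on this whole range. Estimators with confidence intervals match them between the jumps when $\nu>d/(6s)$, a restriction that affects only the first step, and only if $s<d/12$. In contrast with the classical theory, sequential designs can be strictly better than all survey designs. For the mean of a binary outcome missing at random, they attain the classical efficiency bound from a polynomially smaller data set. For the average treatment effect, no design attains that bound when $\nu<d/(4s)$.

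\medskip\noindent
keywords: local minimax risk; semiparametric inference; sequential estimation; survey sampling
\end{abstract}

\section{Introduction}

When a data set is too large to be processed, one can look at a cheap summary $V$ of every record and read only $n$ of the $N$ records in full. We ask how much precision this strategy can deliver at best.

Bertail, Chambaz and Joly \cite{BCJ} select the records by rejective sampling, with inclusion probabilities $nh(V)/N$, and apply targeted minimum loss estimation. They prove a central limit theorem and optimize $h$. The resulting variance does not depend on $N$. Their theorem assumes that a second-order term is $o_P(n^{-1/2})$, which calls for fairly smooth nuisance functions. Without that assumption, the records that are not read become useful: the more there are, the tighter the clusters of neighbors from which the sub-sample can be made.

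Specifically, our objective is to find the best asymptotic variance, over all designs and estimators, for
\begin{equation}\label{eq:Psi}
\Psi(\pi)\equiv\int\phi(\pi(v))\,dP_V(v).
\end{equation}
Here $P_V$ is the law of $V\in[0,1]^d$, supposed known, and $\pi(v)$ is the conditional law given $V=v$ of the rest of the record, supposed to take finitely many values. The function $\phi$ is smooth, while $\pi$ is only H\"older of order $s\le 1$, $s<d/4$. The main example is the variable importance measure of a binary exposure from \cite{BCJ}, that is, the average treatment effect, with a binary outcome.

We show that the answer is governed by an integer $k$, the size of the largest tight clusters of which the data set contains more than $n$. For survey designs, the best variance is an explicit function of $k$. For sequential designs, it is given by an optimal stopping problem with horizon $k$. The lower bounds hold for every $k\ge2$. The matching upper bounds hold for every $k\ge3$, and for $k=2$ if $\log N/\log n$ has a limit larger than $d/(6s)$; the exponents at which $k$ jumps are excluded. Sequential designs can be strictly better than survey designs. They remove the entire loss due to roughness at some finite $k$ exactly when the level sets of $\phi$ are flat.

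Efficiency bounds under dependent sampling are not new. Armstrong \cite{Arm} proves that sequential designs cannot improve on the semiparametric bound of the best independent design. Chiba and Morikawa \cite{CM} prove, for a large class of survey designs with positive limiting sampling fraction, that the bound depends on the design only through the limiting inclusion probabilities. Such bounds come from fixed smooth submodels. In our setting the bound of this kind remains valid, but it is in general not attainable, and both the joint selection of units and the use of past readings matter at first order.

Low smoothness has mostly been studied in terms of rates, when all records are read. Robins et al.\ \cite{R08,R09} develop higher-order influence functions, estimators based on close pairs and minimax lower bounds; see \cite{AL} for recent progress. Our lower bound starts from the mixtures over small cells of \cite{BM,R09}. A variance inflation due to a quadratic term also appears in difference-based estimation \cite{HKT} and in regressions with many regressors \cite{CJN}. The stopping problem that we meet belongs to the theory of sequential information inequalities \cite{Wol,Seth,DeG} and of inverse sampling \cite{Hal}. Okamoto, Amari and Takeuchi \cite{OAT} show that stopping rules can remove curvature terms from the second-order variance in parametric models. Here a similar mechanism changes the leading term. We know of no earlier sharp constant for sub-sampling in this regime.

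\paragraph{Organization.}
Section~\ref{sec:main} presents the designs and the main theorems. Section~\ref{sec:ex} works out two examples. All proofs of the general results are in the appendix.

\section{Efficiency bounds for sub-sampling}\label{sec:main}

We write $\mu f\equiv\int f\,d\mu$ and $\sym(f\otimes h)\equiv(f\otimes h+h\otimes f)/2$. The Euclidean norm is $|\cdot|$.

\subsection{Sampling from the large data set and definition of the bounds}

\paragraph{Model.}
The observations $(V_i,Z_i)$, $1\le i\le N$, are independent and identically distributed (i.i.d.), with values in $[0,1]^d\times\cZ$ and $\cZ$ finite. Let $\Delta$ be the set of probability vectors on $\cZ$, $\Delta^\circ$ its relative interior, and $\Delta_\kappa\equiv\{\rho\in\Delta:\min_z\rho(z)\ge\kappa\}$ for $\kappa>0$. The unknown is $\pi:[0,1]^d\to\Delta^\circ$, measured in the norm
\[
\|\pi\|_s\equiv\sup_v|\pi(v)|+\sup_{v\ne v'}\frac{|\pi(v)-\pi(v')|}{|v-v'|^s}.
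\]
Let $\phi\in C^\infty(\Delta^\circ)$. At each $\rho\in\Delta^\circ$ there are a unique $\rho$-centered function $D_\rho$ and a unique symmetric kernel $K_\rho$, $\rho$-centered in each argument, such that
\begin{equation}\label{eq:exp}
\phi(\rho')=\phi(\rho)+\rho'D_\rho+(\rho'\otimes\rho')K_\rho+O(|\rho'-\rho|^3).
\end{equation}
These are the first- and second-order influence functions of $\phi$. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norms and inner products of $L^2(\rho)$ and $L^2(\rho\otimes\rho)$.

\paragraph{Survey and sequential designs.}
A \emph{sequential design} sees $V_1,\dots,V_N$ and reads at most $n$ of the $Z_i$, one at a time. Each decision may depend on all the $V_i$, on auxiliary randomization and on the values already read. It is a \emph{survey design} if, after a pilot of at most $n_0=o(n)$ readings, all remaining indices are chosen at once. Rejective sampling with an $h$ estimated from such a pilot is a survey design. So are stratified, balanced and cluster sampling based on $V$.

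For $\bullet\in\{\sur,\seq\}$, the local minimax risk at $\pi_0$ is
\[
\cR^\bullet(\pi_0)\equiv\lim_{\delta\downarrow0}\ \inf\ \limsup_{n\to\infty}\ \sup_{\|\pi-\pi_0\|_s\le\delta}n\,E_\pi(\psi_n-\Psi(\pi))^2,
\]
where the infimum is over sequences of designs of the given type and of estimators $\psi_n$.

\paragraph{The variance of one cluster.}
For $k\ge2$, define
\begin{align}
\cV_k^\sur(\rho)&\equiv\|D_\rho\|^2+\frac{2}{k-1}\|K_\rho\|^2,\label{eq:Vsur}\\
\cV_k^\seq(\rho)&\equiv\inf_{\tau,T}\ E_\rho[\tau]\,\Var_\rho(T).\label{eq:Vseq}
\end{align}
In \eqref{eq:Vseq}, $\tau\in\{1,\dots,k\}$ is a possibly randomized stopping time of an i.i.d.\ sequence $Z_1,\dots,Z_k$, and $T$ is a function of $(Z_1,\dots,Z_\tau)$ such that
\begin{equation}\label{eq:unb}
E_{\rho'}T=\phi(\rho')+O(|\rho'-\rho|^3)\quad\text{as }\rho'\to\rho.
\end{equation}
Imposing $\tau\equiv k$ gives \eqref{eq:Vsur}. Lemma~\ref{lem:dual} shows that $\cV_k^\seq$ is continuous and is the value of a finite-dimensional convex program. Set
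\[
\sigma_k^\bullet(\pi)\equiv\int\sqrt{\cV_k^\bullet(\pi(v))}\,dP_V(v),\qquad
\sigma_\infty(\pi)\equiv\int\|D_{\pi(v)}\|\,dP_V(v).
\]
We call $\sigma_\infty^2$ the \emph{classical bound}. With consistent nuisance estimators, the optimized variance of \cite{BCJ} is $(P_Vf_2)^2$, where $f_2^2=\|D_\pi\|^2+(\phi(\pi)-\Psi(\pi))^2$. Knowing $P_V$ removes the second summand and leaves $\sigma_\infty^2$.

\subsection{Main theorems}

We make three assumptions.
\begin{description}
\item[A1 (summary measure)] $P_V$ is known and has a density bounded away from $0$ and $\infty$.
\item[A2 (parameter)] $\phi\in C^\infty(\Delta^\circ)$ and $D_\rho\ne0$ for every $\rho\in\Delta^\circ$.
\item[A3 (low smoothness)] $0<s\le1$ and $\log N/\log n\to\nu$, where $1<\nu<u_*\equiv d/(4s)$.
\end{description}
The critical exponents, which increase to $u_*$, are
\[
\nu_k\equiv u_*-\frac{u_*-1}{k},\qquad k\ge2.
\]

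\begin{theorem}[lower bound]\label{thm:low}
Assume {\bf A1}--{\bf A3}, and let $k\ge2$ satisfy $\nu<\nu_{k+1}$. Let $\|\pi_0\|_s<\infty$, $\delta>0$ and $\bullet\in\{\sur,\seq\}$. For all sequences of designs of type $\bullet$ and of estimators,
\[
\liminf_{n\to\infty}\ \sup_{\|\pi-\pi_0\|_s\le\delta}n\,E_\pi(\psi_n-\Psi(\pi))^2\ \ge\ \sigma_k^\bullet(\pi_0)^2.
\]
\end{theorem}

\begin{theorem}[attainment]\label{thm:up}
Assume {\bf A1}--{\bf A3} and $\nu>d/(6s)$, and let $k\ge2$ satisfy $\nu>\nu_k$. Let $\kappa,\eta>0$ and $\bullet\in\{\sur,\seq\}$. There are designs of type $\bullet$ and statistics $(\psi_n,\Sigma_n)$ such that, for every $\Lambda<\infty$,
\[
\limsup_{n\to\infty}\ \sup_\pi\ \frac{n\,E_\pi(\psi_n-\Psi(\pi))^2}{\sigma_k^\bullet(\pi)^2}\le1+\eta,
\]
the supremum being over $\pi:[0,1]^d\to\Delta_\kappa$ with $\|\pi\|_s\le\Lambda$. For every such $\pi$, $\Sigma_n\le(1+\eta)\sigma_k^\bullet(\pi)^2+o_P(1)$ and $\sqrt{n/\Sigma_n}\,(\psi_n-\Psi(\pi))$ converges in law to the standard Gaussian distribution.
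\end{theorem}

Together, the theorems give, for every $\pi_0$ with $\|\pi_0\|_s<\infty$,
\begin{equation}\label{eq:exact}
\cR^\bullet(\pi_0)=\sigma_k^\bullet(\pi_0)^2\qquad\text{if }\nu_k<\nu<\nu_{k+1}\text{ and }\nu>d/(6s).
\end{equation}

\paragraph{Comments.}
The exponents $\nu_k$ have a simple meaning. A perturbation of $\pi$ of size $n^{-1/4}$ and random sign fits in a cell of probability $n^{-u_*}$. Such perturbations move $\Psi$ by $n^{-1/2}$, and are detected only by reading several units of the same cell. About $n^{j\nu-(j-1)u_*}$ cells contain $j$ units, and this exceeds $n$ if and only if $\nu>\nu_j$. If $\nu<\nu_2$ and $K_{\pi_0}\not\equiv0$, the proof of Theorem~\ref{thm:low} gives an infinite risk, in line with the full-data rates of \cite{R09}.

The condition $\nu>d/(6s)=2u_*/3$ lets us estimate third-order terms at negligible cost. It is automatic if $k\ge3$, because $\nu_3=(2u_*+1)/3$. It is also automatic if $s\ge d/12$. Thus \eqref{eq:exact} covers every step but the first in every dimension, and all steps for Lipschitz $\pi$ with $5\le d\le12$. We do not determine the constant at the jumps, nor on the part of the first step where $\nu\le d/(6s)$. The cases of an unknown $P_V$ and of $s>1$ are not treated.

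\subsection{What sequential reading can and cannot gain}

Let $K_\rho^\perp$ be obtained by projecting $K_\rho$, in each argument, on the orthogonal complement of $D_\rho$. It vanishes if and only if the level set of $\phi$ through $\rho$ has no curvature at $\rho$.

\begin{proposition}\label{pr:comp}
Assume {\bf A2}.
\begin{enumerate}
\item[(i)] For all $\rho\in\Delta^\circ$ and $k\ge2$, $\ \|D_\rho\|^2+\|K^\perp_\rho\|^2/(k-1)\le\cV_k^\seq(\rho)\le\cV_k^\sur(\rho)$.
\item[(ii)] For every $\kappa>0$ there is $k_0$ such that $\cV_k^\seq(\rho)=\|D_\rho\|^2$ whenever $k\ge k_0$, $\rho\in\Delta_\kappa$ and $K_\rho^\perp=0$.
\item[(iii)] If $K_\rho\ne0$, then $\cV_k^\seq(\rho)<\cV_k^\sur(\rho)$ for all sufficiently large $k$.
\end{enumerate}
\end{proposition}

Consequently, sequential designs attain the classical bound at $\pi_0$ for some $\nu<u_*$ if and only if $K^\perp_{\pi_0}\equiv0$. Survey designs do so if and only if $K_{\pi_0}\equiv0$.

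\section{Two examples}\label{sec:ex}

The summary measure $V$ is now the context, and $Z=(A,Y)\in\{0,1\}^2$ consists of an exposure and an outcome. For $a=0,1$, let $g_a\equiv\rho(A=a)$, $Q_a\equiv\rho(Y=1\mid A=a)$, $\varsigma_a^2\equiv Q_a(1-Q_a)$ and $D_a\equiv\one\{A=a\}(Y-Q_a)/g_a$. We abbreviate $g_1$ to $g$. With primes for the features of $\rho'$,
\begin{equation}\label{eq:ratio}
Q_a'-Q_a=(\rho'D_a)\,g_a/g_a'.
\end{equation}

\subsection{Mean outcome under exposure}\label{sec:mar}

Take $\phi=Q_1$. Then $\Psi$ is also the mean of an outcome that is missing at random when $A=0$. By \eqref{eq:ratio}, $D_\rho=D_1$ and $K_\rho=-\sym(D_1\otimes(A-g)/g)$. Hence $K_\rho^\perp=0$ and
\[
\cV_k^\sur=\frac{\varsigma_1^2}{g}\Big(1+\frac{1-g}{(k-1)g}\Big).
\]

\paragraph{Full efficiency from bounded clusters.}
We claim that
\begin{equation}\label{eq:kg}
\cV_k^\seq=\varsigma_1^2/g\qquad\text{whenever }kg\ge4.
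\end{equation}
Let $l\equiv\lfloor k/2\rfloor$. Stop at the first exposed unit if it is among the first $l$; otherwise read all $k$ units. For this rule $gE_g\tau=1-(1-g)^l+(k-l)g(1-g)^l$, whose derivative in $g$ is
\[
(1-g)^{l-1}\big\{l-(k-l)((l+1)g-1)\big\}.
\]
It is nonpositive because $(l+1)g\ge2$. For $\tau\equiv1$ the derivative is $1$, so some mixture of the two rules makes it vanish. For this mixture, let $T\equiv Q_1+\sum_{i\le\tau}D_1(Z_i)/E_g\tau$. Wald's identities give $E_g[\tau]\Var_\rho(T)=\varsigma_1^2/g$ and
\[
E_{\rho'}T=Q_1+(Q_1'-Q_1)\frac{g'E_{g'}\tau}{gE_g\tau}=Q_1'+O(|\rho'-\rho|^3).
\]
With Proposition~\ref{pr:comp}(i), this proves \eqref{eq:kg}.

\paragraph{A gain with pairs.}
For $k=2$, stop and set $T\equiv Q_1$ if $A_1=0$. Otherwise read the second unit, and set
\[
T-Q_1\equiv\frac{2(Y_1-Q_1)}{g}\ \text{ if }A_2=0,\qquad
T-Q_1\equiv\frac{(2g-1)(Y_1+Y_2-2Q_1)}{2g^2}\ \text{ if }A_2=1.
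\]
Then $E_{\rho'}T=Q_1'-(Q_1'-Q_1)(1-g'/g)^2$, $E\tau=1+g$ and $\Var(T)=\varsigma_1^2(1+4g-4g^2)/(2g^2)$. Therefore
\[
\cV_2^\seq/\cV_2^\sur\le(1+g)(1+4g-4g^2)/2,
\]
and the right-hand side tends to $1/2$ as the exposure becomes rare.

\subsection{Variable importance measure of a binary exposure}\label{sec:ate}

Take $\phi=Q_1-Q_0$, so that $\Psi$ is the parameter $\Psi^b$ of \cite{BCJ}. By \eqref{eq:ratio}, $D_\rho=D_1-D_0$ and $K_\rho=-\sym((A-g)\otimes(D_1/g_1+D_0/g_0))$. Since $A-g$, $D_0$ and $D_1$ are orthogonal,
\[
\cV_k^\sur=\sum_{a=0,1}\frac{\varsigma_a^2}{g_a}\Big(1+\frac{1-g_a}{(k-1)g_a}\Big).
\]
When $g=1/2$, this is $k/(k-1)$ times $\|D_\rho\|^2$. The function $D_1/g_1+D_0/g_0$ is not proportional to $D_\rho$, so $K_\rho^\perp\ne0$ for every $\rho$.

\subsection{Consequences of the main theorems in the two examples}

The following corollary combines the above computations with Theorems~\ref{thm:low} and~\ref{thm:up} and Proposition~\ref{pr:comp}.

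\begin{corollary}
Assume {\bf A1} and {\bf A3}, and let $\|\pi_0\|_s<\infty$.
\begin{enumerate}
\item[(a)] In Section~\ref{sec:mar}, suppose that $g\ge g_->0$ at every $\pi_0(v)$, and let $k_0\equiv\lceil4/g_-\rceil$. For every $\nu\in(\nu_{k_0},u_*)$,
\[
\sigma_\infty(\pi_0)^2=\cR^\seq(\pi_0)<\cR^\sur(\pi_0).
\]
\item[(b)] In Section~\ref{sec:ate}, $\cR^\seq(\pi_0)>\sigma_\infty(\pi_0)^2$ for every $\nu<u_*$. For all sufficiently large $k$ and all $\nu\in(\nu_k,\nu_{k+1})$, $\cR^\seq(\pi_0)<\cR^\sur(\pi_0)$.
\end{enumerate}
\end{corollary}

For instance, let $s=1$, $d=8$ and $g\equiv1/2$ in (a). Sequential designs attain the classical bound for every $\nu\in(15/8,2)$. No survey design attains it for any $\nu<2$.

\appendix

\section{Preliminaries}

The notation $a\lesssim b$ means $a\le Mb$ for a constant $M$ free of $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Let $\mathbb T\equiv\{a\in\mathbb R^\cZ:\sum_za(z)=0\}$.

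\paragraph{Partitions.}
Given finitely many exponents $u>0$, we use nested partitions $\cP(u)$ of $[0,1]^d$ into $2^{d\lceil(u/d)\log_2n\rceil}\asymp n^u$ boxes of equal $P_V$-probability. Each is obtained by cutting the boxes of the previous one at conditional quantiles, one coordinate after another. By {\bf A1}, all sides of the boxes of $\cP(u)$ are $\asymp n^{-u/d}$.

\paragraph{Stopping rules.}
For a word $\omega=(z_1,\dots,z_l)$, put $\rho(\omega)\equiv\prod_i\rho(z_i)$. A stopping time is described by the numbers $x(\omega)\equiv P(\tau>l\mid(Z_1,\dots,Z_l)=\omega)$, $0\le l<k$. They range over the polytope
\[
X\equiv\{x:x(\emptyset)=1,\ 0\le x(\omega z)\le x(\omega)\}.
\]
The rule $x=\one$ is $\tau\equiv k$. The cost of $x$ is $c_x(\rho)\equiv E_\rho\tau=\sum_\omega\rho(\omega)x(\omega)$.

Fix $\rho$. Let $\theta=(f,F)$ range over pairs made of a centered function and a symmetric kernel centered in each argument. Define
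\[
\dot\phi(\theta)\equiv\langle D_\rho,f\rangle+\langle K_\rho,F\rangle,\qquad
S_m(\theta)\equiv\sum_{i\le m}f(Z_i)+\sum_{i<j\le m}F(Z_i,Z_j).
\]
Then $S_m(\theta)$ is a martingale. After the word $\omega$, its next increment has variance $H_\theta(\omega)\equiv\|f+\sum_iF(z_i,\cdot)\|^2$. Thus
\[
I_x(\theta)\equiv E_\rho S_\tau(\theta)^2=\sum_\omega\rho(\omega)x(\omega)H_\theta(\omega),\qquad
E_\rho S_m(\theta)^2=m\|f\|^2+\binom m2\|F\|^2.
\]
Finally, let $b_x(\rho)\equiv\sup_\theta\{2\dot\phi(\theta)-I_x(\theta)\}$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] If $x>0$, there is a statistic $T_{x,\rho}$, depending smoothly on $\rho\in\Delta^\circ$, that satisfies \eqref{eq:unb} and has variance $b_x(\rho)$ under $\rho$.
\item[(b)] $\cV_k^\sur=c_\one b_\one$ and $\cV_k^\seq=\inf_{x>0}c_xb_x$. Moreover,
\begin{equation}\label{eq:dual}
\sqrt{\cV_k^\seq}=\max\{\dot\phi(\theta):I_x(\theta)\le c_x\text{ for all }x\in X\}.
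\end{equation}
The function $\cV_k^\seq$ is continuous and at least $\|D_\rho\|^2$. The maximizers $\theta_\rho^\seq$ are bounded uniformly over $\rho\in\Delta_\kappa$.
\item[(c)] The pair $\theta_\rho^\sur\equiv(D_\rho,2K_\rho/(k-1))/\sqrt{\cV_k^\sur}$ satisfies $\dot\phi(\theta^\sur_\rho)=\sqrt{\cV_k^\sur}$ and $E_\rho S_m(\theta_\rho^\sur)^2\le m$ for all $m\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\rho'=\rho(1+f)$, the likelihood ratio of the stopped word is
\[
\prod_{i\le\tau}(1+f(Z_i))=1+S_\tau(f,f\otimes f)+O(|f|^3),
\]
while $\phi(\rho')=\phi(\rho)+\dot\phi(f,f\otimes f)+O(|f|^3)$. The kernels $f\otimes f$ span all the kernels $F$. Hence \eqref{eq:unb} is equivalent to
\begin{equation}\label{eq:riesz}
E_\rho T=\phi(\rho)\quad\text{and}\quad E_\rho[TS_\tau(\theta)]=\dot\phi(\theta)\ \text{ for all }\theta.
\end{equation}
Expanding $\Var(T-S_\tau(\theta))\ge0$ shows that any such $T$ has variance at least $b_x$. If $x>0$, the quadratic form $I_x\ge(\min x)I_\one$ is positive definite. Let $\theta^x$ represent $\dot\phi$ for the associated inner product. Then $T_{x,\rho}\equiv\phi(\rho)+S_\tau(\theta^x)$ satisfies \eqref{eq:riesz} and has variance $b_x$. It solves a nonsingular linear system whose coefficients are smooth in $\rho$. This proves (a).

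Replacing $x$ by $(1-t)x+t\one$ multiplies $b_x$ by at most $1/(1-t)$ and adds at most $tk$ to $c_x$. Therefore $\cV_k^\seq=\inf_Xc_xb_x=\inf_{x>0}c_xb_x$. The set $\bar X\equiv\{x/c_x:x\in X\}$ is compact and convex, being a section of the cone generated by $X$. For $y=x/c_x$ we have $c_xb_x=\sup_\theta\{2\dot\phi(\theta)-I_y(\theta)\}$. The expression in braces is continuous, affine in $y$ and concave in $\theta$. Since $\bar X$ is compact and convex, the minimax theorem \cite{Sion} allows us to exchange infimum and supremum:
\[
\cV_k^\seq=\sup_\theta\{2\dot\phi(\theta)-\|\theta\|_*^2\},\qquad
\|\theta\|_*^2\equiv\max_{x\in X}\frac{I_x(\theta)}{c_x}\ge\|f\|^2+\frac{k-1}2\|F\|^2.
\]
This gives \eqref{eq:dual} and the boundedness of the maximizers. The norm $\|\theta\|_*$ is jointly continuous in $(\rho,\theta)$, so $\cV_k^\seq$ is continuous. The choice $\theta=(D_\rho/\|D_\rho\|,0)$ gives the lower bound. The formula for $c_\one b_\one$ and part (c) follow from the expression of $E_\rho S_m^2$.
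\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

\emph{Step 1: a family of priors.}
Since $\nu<\nu_{k+1}$, we can choose $u\in(\nu,u_*)$ with $(k+1)\nu-ku<1$. Choose $0<\epsilon<1/4-us/d$, and put
\[
\lambda\equiv n^{-1/4+\epsilon},\qquad t_n\equiv n^{-1/2+\epsilon}=o(\lambda^2).
\]
For $C\in\cP(u)$, let $\rho_C$ be the value of $\pi_0$ at the center of $C$, and let $\theta_C=(f_C,F_C)\equiv\theta^\bullet_{\rho_C}$. Define the vector $a_C\equiv\rho_Cf_C\in\mathbb T$ and the symmetric matrix $\Gamma_C(z,z')\equiv\rho_C(z)\rho_C(z')F_C(z,z')$, whose range lies in $\mathbb T$. Both are uniformly bounded.

Let the $\zeta_C$ be independent vectors whose coordinates in a Euclidean orthonormal basis of $\mathbb T$ are independent uniform signs. For $|t|\le t_n$, set
\[
\xi_C\equiv ta_C+\lambda\zeta_C+\frac t{2\lambda}\Gamma_C\zeta_C.
\]
Then $|\xi_C|\lesssim\lambda$ and $|\partial_t\xi_C|\lesssim1/\lambda$. Uniformly in $t$ and $C$,
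\begin{equation}\label{eq:mom}
\partial_tE\xi_C=a_C,\qquad\partial_tE\xi_C^{\otimes2}=\Gamma_C+o(1),\qquad
\Big|\partial_tE\prod_{i\le j}\xi_C(z_i)\Big|\lesssim j(M\lambda)^{j-2}\quad(j\ge3),
\end{equation}
for a constant $M$. For $v\in C$, define
\[
\chi(v)\equiv\min\{1,n^{u/d}(\log n)\operatorname{dist}(v,\partial C)\},\qquad
\pi_{t,\zeta}(v)\equiv\pi_0(v)+\chi(v)\xi_C.
\]
The perturbation is $O(\lambda)$ and has Lipschitz constant $O(\lambda n^{u/d}\log n)$. Hence $\|\pi_{t,\zeta}-\pi_0\|_s\lesssim\lambda n^{us/d}(\log n)^s\to0$, and $\pi_{t,\zeta}$ is in the required ball for large $n$.

\medskip
\emph{Step 2: the parameter.}
Let $\psi(t)\equiv E_\zeta\Psi(\pi_{t,\zeta})$. The cells contribute independently, so
\begin{equation}\label{eq:conc}
\Var_\zeta\Psi(\pi_{t,\zeta})\lesssim\lambda^2n^{-u}=o(1/n).
\end{equation}
Differentiate under the integral and expand the gradient of $\phi$ to first order at $\pi_0(v)$. The remainder contributes $O(\lambda^2/\lambda)=o(1)$. Also, $\chi=1$ outside a set of probability $O(1/\log n)$. By \eqref{eq:mom} and Lemma~\ref{lem:dual}, uniformly in $t$,
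\begin{equation}\label{eq:der}
\psi'(t)=\sum_CP_V(C)\,\dot\phi(\theta_C)+o(1)=\sigma_k^\bullet(\pi_0)+o(1).
\end{equation}

\medskip
\emph{Step 3: the score.}
We can generate the data by declaring unit $i$ \emph{active} with probability $\chi(V_i)$. An active unit in $C$ has law $\pi_0(V_i)+\xi_C$, and an inactive unit has law $\pi_0(V_i)$. We reveal which units are active, which can only help the statistician. The active units of a cell form its \emph{group}.

Integrate out $\zeta$, and condition on the $V_i$ and on the set of active units. The groups and the inactive units are then independent, and the law of the latter is free of $t$. Any $m$ units of the group of $C$, relabeled $1,\dots,m$, have probability mass function
\[
p_t(z_1,\dots,z_m)=E\prod_{i\le m}\big(\pi_0(V_i)(z_i)+\xi_C(z_i)\big).
\]
Expanding the product and using \eqref{eq:mom} gives $|\partial_t\log p_t|\le M^m$ for all $m$, with a new constant $M$. For $m\le k$ it gives, uniformly,
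\begin{equation}\label{eq:score}
p_t=\rho_C^{\otimes m}(1+o(1)),\qquad\partial_t\log p_t=S_m(\theta_C)+o(1).
\end{equation}

Whatever the design, the likelihood is a factor free of $t$ times the product, over groups, of $p_t$ evaluated at the units read. The score is therefore a sum of martingale differences $d_1,\dots,d_n$. If the $j$th reading returns $z$ in a group where $\omega$ has already been read, then $d_j=\partial_t\log p_t(\omega z)-\partial_t\log p_t(\omega)$. Otherwise $d_j=0$. The Fisher information is $\mathcal I(t)=\sum_jEd_j^2$, the expectation being also over the $V_i$ and the set of active units.

\medskip
\emph{Step 4: $\mathcal I(t)\le n+o(n)$, uniformly in $t$.}
A group of size $m>k$ contributes at most $M^m$ to $\sum_jd_j^2$, after enlarging $M$. Since $Nn^{-u}\to0$, the expected contribution of all such groups is at most
\[
\sum_C\sum_{m>k}\frac{(MNP_V(C))^m}{m!}\lesssim n^u(Nn^{-u})^{k+1}=o(n).
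\]
It remains to consider the \emph{small} groups, of size at most $k$.

Suppose that $\bullet=\sur$. Small groups met by the pilot account for at most $kn_0=o(n)$ readings, each contributing $O(1)$. Given the pilot, the number $m$ of units read in any other small group is fixed, and these units have law $p_t$. By \eqref{eq:score} and Lemma~\ref{lem:dual}(c), the group contributes at most $m(1+o(1))$. Summing proves the claim.

Suppose now that $\bullet=\seq$. Define $G_C(\omega)\equiv0$ for words of length $k$ and, backward,
\[
G_C(\omega)\equiv\max\Big\{0,\ H_{\theta_C}(\omega)-1+\sum_z\rho_C(z)G_C(\omega z)\Big\}.
\]
These functions are uniformly bounded. By backward induction, $G_C(\emptyset)=\max\{0,\max_x(I_x(\theta_C)-c_x)\}$, which is $0$ by \eqref{eq:dual}. If the $j$th reading returns $Z$ in the small group of $C$, after the word $\omega$, then \eqref{eq:score} yields
\[
E\big[d_j^2+G_C(\omega Z)-G_C(\omega)\mid\text{past}\big]
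=H_{\theta_C}(\omega)+\sum_z\rho_C(z)G_C(\omega z)-G_C(\omega)+o(1)\le1+o(1).
\]
Sum over all readings in small groups. Within each group the terms $G_C$ telescope, from $0$ to a nonnegative value. The claim follows.

\medskip
\emph{Step 5: concluding.}
Give $t$ a fixed smooth, compactly supported prior density with finite Fisher information, rescaled to $[-t_n,t_n]$. Its information is $\mathcal I_0\asymp t_n^{-2}=o(n)$. The likelihood is a positive polynomial in $t$, so the van Trees inequality \cite{GL} applies:
\[
E(\psi_n-\psi(t))^2\ge\frac{(E\psi'(t))^2}{E\mathcal I(t)+\mathcal I_0}\ge\frac{\sigma_k^\bullet(\pi_0)^2+o(1)}n.
\]
By \eqref{eq:conc} and Minkowski's inequality, the same bound holds with $\Psi(\pi_{t,\zeta})$ in place of $\psi(t)$. A supremum is at least an average, which completes the proof. \qed

\medskip
If $\nu<\nu_2$, the same argument applies with $k=1$ and $\theta_C=(0,aK_{\rho_C})$, for any $a>0$. It gives the lower bound $a^2(P_V\|K_{\pi_0}\|^2)^2$, hence the infinite risk mentioned in the comments.

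\section{Proof of Theorem~\ref{thm:up}}

We use the higher-order jackknife \cite{SGO} in the following form. Fix $\ell\ge1$, and let $\alpha_1,\dots,\alpha_\ell$ solve $\sum_j\alpha_j=1$ and $\sum_j\alpha_jj^{-r}=0$ for $1\le r<\ell$.

\begin{lemma}\label{lem:jack}
Let $\hat\rho_j$ be the empirical law of the first $jL$ terms of an i.i.d.\ sequence from $\rho\in\Delta$. For every smooth function $G$ on $\Delta$, uniformly in $\rho$,
\[
\Big|E\sum_{j\le\ell}\alpha_jG(\hat\rho_j)-G(\rho)\Big|\lesssim\|G\|_{C^{2\ell}}L^{-\ell}.
\]
\end{lemma}

\begin{proof}
Expand $G$ at $\rho$ to order $2\ell-1$. The remainder has expectation $O(L^{-\ell})$. Each moment of $\hat\rho_j-\rho$ of positive order is a polynomial in $1/(jL)$, with bounded coefficients and no constant term. The weights cancel the powers $1,\dots,\ell-1$.
\end{proof}

All estimates below are uniform over the class of $\pi$ in the theorem. For a cell $C$, write $P_C$ for $P_V(\cdot\mid C)$ and $\pi_C\equiv P_C\pi$. Let $\pi_u$ be the function equal to $\pi_C$ on each $C\in\cP(u)$, so that $|\pi_u-\pi|\lesssim n^{-us/d}$.

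\medskip
\emph{Step 1: preliminary choices.}
Choose $\eta'\in(0,1)$ with $(1+\eta')/(1-\eta')\le1+\eta$. By Lemma~\ref{lem:dual} and compactness, there is a finite set $X_0$ of positive rules such that
\[
\min_{x\in X_0}c_xb_x\le(1+\eta')\cV_k^\bullet\quad\text{on }\Delta_{\kappa/2}.
\]
If $\bullet=\sur$, we take $X_0=\{\one\}$. Multiply $\phi$ and $\rho\mapsto T_{x,\rho}$ by a smooth cutoff equal to $1$ on $\Delta_{\kappa/2}$ and compactly supported in $\Delta^\circ$. Then
\[
R_x(\rho,\rho')\equiv\phi(\rho')-E_{\rho'}T_{x,\rho}
\]
is smooth on $\Delta^2$. Let $R_x''$ be its Hessian in $\rho'$, a bilinear form on $\mathbb T$ that we extend to $\mathbb R^\cZ$ by orthogonal projection. By \eqref{eq:unb}, for $\bar\rho\in\Delta_\kappa$ and all $\rho,\rho'\in\Delta$,
\begin{equation}\label{eq:small}
|R_x(\rho,\rho')|^{1/3}+|R_x''(\rho,\rho')|\lesssim|\rho-\bar\rho|+|\rho'-\bar\rho|.
\end{equation}

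The assumptions on $\nu$ allow us to choose $\epsilon>0$ so small that
\begin{equation}\label{eq:eps}
k\nu-(k-1)(u_*+\epsilon)>1,\quad 2\nu-u_*-9\epsilon>1,\quad 3\nu-12\epsilon>2u_*,\quad (1-3\epsilon)s/d\ge\epsilon.
\end{equation}
Put $L\equiv\lceil n^{2\epsilon}\rceil$ and fix $\ell>1/(4\epsilon)$, so that $L^{-\ell}=o(n^{-1/2})$. The \emph{strata} are the $J\asymp n^{1-3\epsilon}$ cells $B$ of $\cP(1-3\epsilon)$. On each of them $\pi$ varies by $O(L^{-1/2})$. Define
\[
u_i\equiv\nu+(i-3)\epsilon\quad(0\le i\le m),\qquad w_i\equiv\nu-(i+6)\epsilon\quad(0\le i<m),
\]
where $m$ is the first index with $u_m>u_*$. By \eqref{eq:eps}, for $i<m$,
\begin{equation}\label{eq:levels}
1<w_i\le u_i-3\epsilon,\qquad 2\nu-u_{i+1}-w_i=8\epsilon,\qquad (w_i+2u_i)s/d>1/2.
\end{equation}

\medskip
\emph{Step 2: the design and the estimator.}
Split the data set into $3m+4$ blocks of nearly equal sizes, one for each of the draws listed below. There are two kinds of draws from a cell $C$.
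\begin{itemize}
\item A \emph{list} consists of the first $\ell L$ units of the block with $V_i\in C$. It yields empirical laws $\hat\rho_{C,1},\dots,\hat\rho_{C,\ell}$ as in Lemma~\ref{lem:jack}.
\item To draw $r$ \emph{clusters of size $j$ at level $u$}, consider the cells of $\cP(u)$ inside $C$ that contain at least $j$ units of the block. Choose $r$ of them uniformly without replacement, and retain the first $j$ units of each.
\end{itemize}
In every stratum $B$, proceed as follows.
\begin{enumerate}
\item (Pilot.) Read a list from $B$, with empirical law $\tilde\rho_B$. Let $x_B\in X_0$ minimize $c_xb_x$ at $\tilde\rho_B$, and let $c_B,b_B$ be the corresponding values. Once this is done in all strata, set
\[
\hat\sigma\equiv\frac1J\sum_B\sqrt{c_Bb_B},\qquad
r_B\equiv\Big\lceil\frac{(1-\eta')n}{J\hat\sigma}\sqrt{b_B/c_B}\Big\rceil\asymp n^{3\epsilon}.
\]
\item (Main sample.) Read a new list from $B$, and let $\hat T_B\equiv\sum_j\alpha_jT_{x_B,\hat\rho_{B,j}}$. Draw from $B$ a number $r_B$ of clusters of size $k$ at level $u_m$. Read each according to the rule $x_B$, obtaining words $\omega_{B,1},\dots,\omega_{B,r_B}$.
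\item (Correction.) Choose uniformly and independently inside $B$ a cell $C_*\in\cP(u_0)$ and cells $C_i\in\cP(w_i)$, $i<m$. Read a list from each. From $C_i$, also read $L$ pairs at level $u_{i+1}$ and $L$ pairs at level $u_i$. Let $\hat M_i$ be the average of $\Dirac(Z)\otimes\Dirac(Z')$ over the former pairs, minus its average over the latter. Set
\[
\hat R_B\equiv\sum_{j,j'}\alpha_j\alpha_{j'}\Big\{R_{x_B}(\hat\rho_{B,j},\hat\rho_{C_*,j'})+\frac12\sum_{i<m}R_{x_B}''(\hat\rho_{B,j},\hat\rho_{C_i,j'}):\hat M_i\Big\},
\]
where the colon is the entrywise inner product of matrices.
\end{enumerate}
The final statistics are
\[
\psi_n\equiv\frac1J\sum_B\psi_B,\qquad
\psi_B\equiv\frac1{r_B}\sum_{l\le r_B}\hat T_B(\omega_{B,l})+\hat R_B,\qquad
\Sigma_n\equiv\frac{\hat\sigma^2}{1-\eta'}.
\]
If a draw is impossible, if some $\tilde\rho_B\notin\Delta_{\kappa/2}$, or if the budget $n$ would be exceeded, we stop and return $(\psi_n,\Sigma_n)=(0,1)$. The pilot has size $O(JL)=o(n)$. When $X_0=\{\one\}$, all later indices are determined by the pilot, the $V_i$ and the randomization, so this is a survey design.

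\medskip
\emph{Step 3: feasibility.}
The estimator is bounded, so events of probability $o(1/n)$ can be ignored.

A cell from which a list may be drawn contains on average at least $n^{3\epsilon+o(1)}\gg L$ units of the block. In a cell of $\cP(w)$, the mean number of cells of $\cP(u)$ with at least $j$ units is at least $n^{u-w+o(1)}\min\{1,n^{j(\nu-u)}\}$. By \eqref{eq:levels}, this is at least $n^{3\epsilon+o(1)}$ for the pairs. By \eqref{eq:eps}, it exceeds $n^{3\epsilon}$ by a power of $n$ for the main sample. Multinomial counts are negatively associated, so a sum $S$ of increasing indicators of distinct counts obeys the Chernoff bound $P(S\le ES/2)\le\exp(-ES/8)$ \cite{DR}. Let $\mathcal E$ be the event that every cell that might be used contains enough units or clusters for the largest possible draw. A union bound gives $P(\mathcal E)=1-o(1/n)$.

We condition on $\mathcal E$. In each block, $\mathcal E$ depends only on the cell counts at the level used by that block. Given the cells of the units at that level, the $Z_i$ are independent, with law $\pi_C$ in cell $C$. In a block used for clusters, both $\mathcal E$ and the law of the counts are invariant under permutations of the small cells within each large cell. Therefore:
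\begin{itemize}
\item a list from $C$ is i.i.d.\ from $\pi_C$;
\item the cells of the clusters form a simple random sample of \emph{all} cells of their level in $C$;
\item given its cell $C'$, a cluster is i.i.d.\ from $\pi_{C'}$.
\end{itemize}
Given the pilot, the strata are independent. Given also $C_*$ and the $C_i$, so are the different draws within a stratum.

By Hoeffding's inequality, $\max_B|\tilde\rho_B-\pi_B|\le L^{-1/4}$ with probability $1-o(1/n)$. From now on we condition on such a pilot as well. By continuity,
\begin{equation}\label{eq:Sig}
\Sigma_n\le(1+\eta)\sigma_k^\bullet(\pi)^2+o(1).
\end{equation}
Given their cells, the main clusters have independent bounded costs, with total mean $(1+o(1))\sum_Br_Bc_B=(1-\eta'+o(1))n$. All other draws cost $O(JL)=o(n)$. By Hoeffding's inequality again, the budget is respected with probability $1-o(1/n)$. We may thus analyze the procedure without its budget constraint.

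\medskip
\emph{Step 4: bias.}
Write $R_B\equiv R_{x_B}(\pi_B,\cdot)$ and $\delta_i\equiv\pi_{u_{i+1}}-\pi_{u_i}$. The function $\delta_i$ has mean zero on every cell of $\cP(u_i)$, and $|\delta_i|\lesssim n^{-u_is/d}$. In particular,
\[
E[\hat M_i\mid C_i]=P_{C_i}\big(\pi_{u_{i+1}}^{\otimes2}-\pi_{u_i}^{\otimes2}\big)=P_{C_i}\delta_i^{\otimes2}.
\]
Applying Lemma~\ref{lem:jack} to each list gives
\begin{align*}
E\,\hat T_B(\omega_{B,l})&=P_B\big(\phi(\pi_{u_m})-R_B(\pi_{u_m})\big)+O(L^{-\ell}),\\
E\,\hat R_B&=P_BR_B(\pi_{u_0})+\frac12\sum_{i<m}P_B\big(R_B''(\pi_{w_i}):\delta_i^{\otimes2}\big)+O(L^{-\ell}).
\end{align*}
Expand $R_B(\pi_{u_{i+1}})$ at $\pi_{u_i}$. The linear term integrates to zero, and the Hessian at $\pi_{u_i}$ differs from that at $\pi_{w_i}$ by $O(n^{-w_is/d})$. Hence
\[
P_B\big(R_B(\pi_{u_{i+1}})-R_B(\pi_{u_i})\big)=\frac12P_B\big(R_B''(\pi_{w_i}):\delta_i^{\otimes2}\big)+O\big(n^{-(w_i+2u_i)s/d}\big).
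\]
The error is $o(n^{-1/2})$ by \eqref{eq:levels}. Summing over the fixed number of levels shows that $E\hat R_B=P_BR_B(\pi_{u_m})+o(n^{-1/2})$. Likewise, $P_B\phi(\pi_{u_m})=P_B\phi(\pi)+O(n^{-2u_ms/d})$, and $2u_ms/d>1/2$. Altogether,
\begin{equation}\label{eq:bias}
E\psi_n=\Psi(\pi)+o(n^{-1/2}).
\end{equation}

\medskip
\emph{Step 5: variance and conclusion.}
Let $T_B\equiv T_{x_B,\pi_B}$, and let $\rho_l$ be the law $\pi_C$ of the cell of the $l$th main cluster of $B$. Put $e_{B,l}\equiv T_B(\omega_{B,l})-E_{\rho_l}T_B$. With $E_{\rho_l}$ integrating over the word only,
\[
\hat T_B(\omega_{B,l})=e_{B,l}+\big\{(\hat T_B-T_B)(\omega_{B,l})-E_{\rho_l}(\hat T_B-T_B)\big\}+\phi(\rho_l)-\sum_j\alpha_jR_{x_B}(\hat\rho_{B,j},\rho_l).
\]
Average over $l$, and consider the last three terms in turn.
\begin{itemize}
\item The terms in braces are conditionally independent and centered, and $E|\hat T_B-T_B|^2\lesssim1/L$. Their average has variance $O(1/(Lr_B))$.
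\item The $\phi(\rho_l)$ are a simple random sample of values within $O(L^{-1/2})$ of $\phi(\pi_B)$. Their average has variance $O(1/(Lr_B))$.
\item The last term has second moment $O(L^{-3})$, by \eqref{eq:small}.
\end{itemize}
Moreover, both averages defining $\hat M_i$ are within $O(L^{-1/2})$ of $\pi_B^{\otimes2}$ in $L^4$. So $E\hat R_B^2\lesssim L^{-2}$, by \eqref{eq:small} and the Cauchy--Schwarz inequality.

Thus $\psi_B-r_B^{-1}\sum_le_{B,l}$ has variance $O(L^{-2})$. These variables are independent across strata, so their average has variance $O(1/(JL^2))=o(1/n)$. With \eqref{eq:bias},
\[
\psi_n-\Psi(\pi)=\sum_B\sum_{l\le r_B}\frac{e_{B,l}}{Jr_B}+\mathrm{Rem}_n,\qquad E\,\mathrm{Rem}_n^2=o(1/n).
\]
Given the selected cells, the $e_{B,l}$ are independent, centered and bounded, with variances $b_B(1+o(1))$. The double sum therefore has variance
\[
(1+o(1))\,\frac1{J^2}\sum_B\frac{b_B}{r_B}=(1+o(1))\frac{\Sigma_n}n,
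\]
and its weights are $O(1/n)$. The risk bound follows from \eqref{eq:Sig}. Asymptotic normality follows from Lindeberg's theorem, since $\Sigma_n$ is a function of the pilot and is bounded away from zero. \qed

\section{Proof of Proposition~\ref{pr:comp}}

We drop the subscript $\rho$.

\emph{(i)} The upper bound follows from Lemma~\ref{lem:dual}(b). For the lower bound, take $\theta=(D,F)$ with $F\equiv K^\perp/(k-1)$, and let $W_l\equiv\sum_{i\le l}F(Z_i,\cdot)$. This is a martingale with values orthogonal to $D$, so $H_\theta(Z_1,\dots,Z_l)=\|D\|^2+\|W_l\|^2$. For $1\le l<k$,
\[
E\big[\|W_l\|^2\one\{\tau>l\}\big]\le E\|W_{l\wedge\tau}\|^2\le\|F\|^2E\tau.
\]
Hence $I_x(\theta)\le ac_x$ for all $x$, where $a\equiv\|D\|^2+\|K^\perp\|^2/(k-1)=\dot\phi(\theta)$. Now use $\theta/\sqrt a$ in \eqref{eq:dual}.

\medskip
\emph{(ii)} If $K^\perp=0$, then $K=\sym(D\otimes h)$ for a centered $h$. We have $\|h\|\le\sqrt2\|K\|/\|D\|$, which is bounded on $\Delta_\kappa$. Let $\gamma_x$ be the centered function such that
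\[
c_x(\rho(1+f))=c_x(\rho)\big(1+\langle\gamma_x,f\rangle+O(|f|^2)\big).
\]
Suppose that $\gamma_x=h$ for some $x$, and let $T\equiv\phi(\rho)+\sum_{i\le\tau}D(Z_i)/c_x(\rho)$. By Wald's identities, $c_x\Var(T)=\|D\|^2$ and
\[
E_{\rho(1+f)}T=\phi(\rho)+\langle D,f\rangle(1+\langle h,f\rangle)+O(|f|^3),
\]
which is \eqref{eq:unb}. It therefore suffices to find such an $x$.

The set $\{\gamma_x:x\in X\}$ is a linear image of $\bar X$, hence compact and convex. By separation, it contains $h$ if, for every centered $f$ with $\|f\|=1$, some $x$ satisfies $\langle\gamma_x,f\rangle\ge\|h\|$. For such an $f$ we have $\max f\ge\rho|f|/2\ge1/(2\max|f|)\ge\sqrt\kappa/2$. Let $z$ maximize $f$. Consider the rule that reads $l$ units, then all $k$ units if the first $l$ all equal $z$, and stops otherwise. Its cost is $c_x=l+(k-l)\rho(z)^l$, so
\[
\langle\gamma_x,f\rangle=lf(z)\,\frac{(k-l)\rho(z)^l}{l+(k-l)\rho(z)^l}\ge\frac{l\sqrt\kappa}4
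\qquad\text{if }(k-l)\kappa^l\ge l.
\]
Choose $l$ large, then $k_0\ge l+l\kappa^{-l}$.

\medskip
\emph{(iii)} Suppose that $\cV_k^\seq=\cV_k^\sur$. The pair $\theta^\seq$ satisfies $I_\one(\theta^\seq)\le k$ and $\dot\phi(\theta^\seq)=\sqrt{\cV_k^\sur}$. Equality in the Cauchy--Schwarz inequality forces $\theta^\seq=\theta^\sur$ and $I_\one(\theta^\seq)=k$. Let $x$ equal $1$ everywhere except at one word $\omega$ of length $k-1$, where it is $0$. The constraint $I_x\le c_x$ gives $H_{\theta^\sur}(\omega)\ge1$. In other words, every empirical law $\rho'$ of $k-1$ points satisfies
\begin{equation}\label{eq:nec}
\|D+2\rho'K\|^2\ge\|D\|^2+\frac2{k-1}\|K\|^2,\qquad\text{where }\rho'K\equiv\sum_z\rho'(z)K(z,\cdot).
\end{equation}
Recall that $\rho K=0$. If $\rho'\mapsto\langle D,\rho'K\rangle$ is not identically zero, the left-hand side is smaller than $\|D\|^2$ on a nonempty open subset of $\Delta$. For large $k$, this subset contains an empirical law of $k-1$ points. If that map is identically zero, choose $\rho'$ within $O(1/k)$ of $\rho$; the left-hand side is then $\|D\|^2+O(k^{-2})$. In both cases \eqref{eq:nec} fails for all large $k$. \qed

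\end{document}
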